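\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}[1]{\mathbf{1}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Rawlsian Fair Adaptation and Agnostic Learning\\
with Log-Concave Features in Time $d^{\tilde O(1/\eps^2)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlsian fair adaptation takes the features computed by a black-box model and seeks a classifier whose error on the worst-off sub-population is as small as that of the best linear threshold classifier. Shah, Gupta, Deshpande and Bhattacharyya treat Gaussian sub-populations. We show that log-concavity is enough. For $p$ protected groups whose sub-populations have arbitrary, unknown log-concave densities on $\R^d$, we learn a group-blind randomized classifier within $\eps$ of this benchmark in time $\mathrm{poly}(p)\,d^{\tilde O(1/\eps^2)}$. The same method agnostically learns halfspaces under every log-concave distribution in time $d^{\tilde O(1/\eps^2)}$, and arbitrary functions of $m$ halfspaces in time $d^{\tilde O(m^4/\eps^2)}$. Earlier bounds for this problem had an exponent that is exponential in $1/\eps$. For one halfspace, ours matches the statistical query lower bound for the Gaussian, up to logarithmic factors in the exponent. The results rest on a dimension-free structure theorem: every isotropic log-concave vector is $\delta$-close, in all directions at once, to a vector dominated by a Gaussian of variance $O(\log(1/\delta))$. We show how to learn such an approximation from unlabeled samples.
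\end{abstract}

\section{Introduction}
A model with high overall accuracy can still perform badly on one sub-population, and retraining it is often impossible. Following Rawls \cite{rawls}, Shah et al.\ \cite{shah} propose to keep the features of such a model and to fit a new linear threshold classifier that minimizes the largest error rate over the sensitive sub-populations. Their guarantee for linear classifiers assumes that the features of every sub-population are Gaussian. Some assumption is needed, since competing with linear classifiers on arbitrary data is believed to be intractable \cite{daniely}. But learned features can be skewed, bounded on one side, or have exponential tails. Can fair adaptation be near-optimal without a parametric model of the features?

Log-concave distributions are the standard nonparametric extension of Gaussians. Even for plain accuracy, their algorithmic cost has been poorly understood. Kalai et al.\ \cite{kkms} showed that polynomial regression comes within $\eps$ of the best halfspace, for arbitrary labels, in time $d^{k(\eps)}$. For the Gaussian the right exponent is $k(\eps)=\Theta(1/\eps^2)$ \cite{dkn,dkpz}. For general log-concave distributions the known exponents are at least exponential in $1/\eps$ \cite{kkms,kkm}. The obstacle is the exponential tail: under the two-sided exponential law, polynomial approximation converges only logarithmically in the degree \cite{bk}. Is log-concave data really so much harder than Gaussian data?

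Fairness adds a second difficulty. Each sub-population has its own location, scale and shape, and at prediction time we do not know which one an individual belongs to. The unrestricted Rawls classifier in \cite{shah} handles this with the posterior probabilities of the sub-populations, which cannot be estimated in high dimension. Can a single efficiently computable score serve many unrelated sub-populations at once?

\subsection{Our results}
In Section \ref{sec:core}, we show that the tails of a log-concave vector can be clipped with no loss depending on the dimension (Theorem \ref{thm:core}). For every isotropic log-concave $X$ there is a map $\Phi$ such that $X-\Phi(X)$ has second moment at most $\delta^2$ in every direction, while $\Phi(X)$ is dominated by a Gaussian of variance $O(\log(1/\delta))$. This variance is optimal.

In Subsection \ref{subsec:clip}, we learn a clipping map from unlabeled samples (Theorem \ref{thm:learn}). Polynomials of degree $O(\eps^{-2}\log(1/\eps))$ in the clipped features, together with quadratics in the clipping error, then bound every halfspace from above with expected gap $\eps$ (Theorem \ref{thm:majorant}).

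In Subsection \ref{subsec:fam}, we combine these upper bounds in one linear program. This gives Rawlsian fair adaptation with additive error $\eps$ in time $\mathrm{poly}(p)\,d^{\tilde O(1/\eps^2)}$ (Theorem \ref{thm:fam}). The output applies a random threshold to one group-blind score. The score is not linear, and insisting on a single linear classifier makes the problem NP-hard (Proposition \ref{prop:hard}). We also obtain agnostic learning of halfspaces under every log-concave distribution in time $d^{\tilde O(1/\eps^2)}$ (Corollary \ref{coro:agnostic}). Both algorithms extend to arbitrary Boolean functions of $m$ halfspaces, with exponent $\tilde O(m^4/\eps^2)$.

\subsection{Related work}
Minimizing the worst group error is studied in \cite{hashimoto,diana,zhang}, among many others. The general algorithms in \cite{diana,zhang} call an oracle for empirical risk minimization, which is NP-hard for halfspaces. Our algorithm needs no oracle.

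For agnostic learning with error $\mathrm{opt}+\eps$ under general log-concave distributions, the best earlier results we know are those of Kalai et al.\ \cite{kkms} and Kane, Klivans and Meka \cite{kkm}. Exponents polynomial in $1/\eps$ were known under lighter tails, for example for strongly log-concave distributions \cite{gkk}. The weaker guarantee $O(\mathrm{opt})+\eps$ is achievable in polynomial time for homogeneous halfspaces under isotropic log-concave distributions \cite{abl}. For the Gaussian, proper learners are also available \cite{tv}.

We use several existing tools. Stochastic localization is due to Eldan \cite{eldan}. Eldan and Lehec \cite{el} used it to compare log-concave and Gaussian vectors up to factors that grow with the dimension; this is the closest precursor of Theorem \ref{thm:core}. The third-moment bound in Proposition \ref{prop:third} is not ours. We recall it, and the moment-measure argument behind it, from the 2026 preprints of Chen and Klartag \cite{ck} and Letwin \cite{letwin}. We include a full proof from published results, so nothing depends on those preprints. The matrix in Proposition \ref{prop:matrix} comes from the smoothing lemma of Datta and Renner \cite{dr}. Certifying subgaussian moments by semidefinite programming and Gaussian comparison follows \cite{dhpt}. Band-limited smoothing followed by Taylor expansion follows \cite{dkn}, and one-sided approximations appear in learning in \cite{kt,gkk}.

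\section{Notation}
We follow the setting of \cite{shah}. A random example $(X,Y,Z)\sim\cD$ has a feature vector $X\in\R^d$ produced by the black-box model, a label $Y\in\{0,1\}$ and a protected attribute $Z\in[p]$. The law of $X$ given $Y=i,Z=j$ is $\cD_{ij}$. A randomized classifier is a function $f:\R^d\to[0,1]$ giving the probability of predicting $1$. Its error rates are
\[
r_{0j}(f)=\E_{\cD_{0j}}f,\qquad r_{1j}(f)=1-\E_{\cD_{1j}}f .
\]

\begin{definition}
Let $\cH_m$ be the class of functions $x\mapsto F\big(\ind{w_1^Tx\ge b_1},\dots,\ind{w_m^Tx\ge b_m}\big)$ with $F:\{0,1\}^m\to\{0,1\}$ arbitrary. The restricted Rawls error rate is
\[
r^*_m=\inf_{f\in\mathrm{conv}(\cH_m)}\ \max_{i\in\{0,1\},\,j\in[p]}r_{ij}(f).
\]
\end{definition}
In particular, $r^*_1$ is at most the worst sub-population error of any linear threshold classifier.

A distribution is \emph{log-concave} if it has a density $e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex. It is \emph{isotropic} if it has mean $0$ and covariance $I$.

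\begin{definition}\label{def:setting}
In the \emph{log-concave Rawls setting} with parameter $\kappa\ge1$, there are log-concave distributions $\mu_{ij}$ with $\cD_{ij}\le\kappa\,\mu_{ij}$ as measures. The algorithm knows $\kappa$ and can sample from each $\cD_{ij}$ and each $\mu_{ij}$.
\end{definition}
This covers two cases. If the sub-populations are log-concave, take $\mu_{ij}=\cD_{ij}$ and $\kappa=1$. If each protected group has log-concave features and \emph{arbitrary} labels, let $\mu_{ij}$ be the law of $X$ given $Z=j$, and let $1/\kappa=\min_{ij}\Pr(Y=i\mid Z=j)$.

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $G$ for a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithms of $m/\eps$, and in running times we assume $d\ge2$. We count arithmetic operations on reals and solve convex programs to inverse-polynomial accuracy.

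We use standard facts about log-concave distributions \cite{lv}. The class is closed under marginals, convolution and conditioning on convex sets. A real log-concave variable $\xi$ with standard deviation $s$ has density at most $1/s$, and $\E|\xi-\E\xi|^n\le(Cns)^n$.

\section{The Gaussian core of a log-concave distribution}\label{sec:core}
Suppose that $X$ has independent exponential coordinates. Discarding outliers does not remove its heavy tails, because almost every sample has a coordinate of size about $\log d$. Clipping each coordinate does remove them. We show that an analogue of clipping exists for every log-concave distribution, even though there is no preferred basis in general.

\begin{definition}
A random vector $X'$ is \emph{$\sigma$-dominated} if $\E\phi(X')\le\E\phi(\sigma G)$ for every convex $\phi:\R^d\to[0,\infty)$.
\end{definition}

The only geometric input that we need beyond classical inequalities is the following.

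\begin{prop}[see \cite{ck,letwin}]\label{prop:third}
If $X$ is isotropic and log-concave and $|u|=1$, then $\big\|\E[(u^TX)XX^T]\big\|^2\le8$.
\end{prop}

We use it to decompose the distribution into pieces that are more log-concave than a Gaussian. The covariances of the pieces need not be bounded in operator norm. They are, however, bounded in every \emph{weighted} Schatten norm.

\begin{prop}\label{prop:local}
Let $\mu$ be isotropic, log-concave and compactly supported. There is a process of probability measures $\mu_t\propto e^{\theta_t^Tx-x^TP_tx/2}\mu$, adapted to a Brownian motion $W_t$, with $\mu_0=\E\mu_t=\mu$, whose means $a_t$ and covariances $A_t$ satisfy
\[
da_t=A_t(I+A_t)^{-1/2}dW_t,\qquad P_t=\int_0^t(I+A_s)^{-1}ds .
\]
Moreover, for every $B\succ0$, every integer $q\ge2$ and every $t\le1/(4q)$,
\[
\E\tr\big(B^{1/2}A_tB^{1/2}\big)^q\le e^q\tr B^q .
\]
\end{prop}

A bound of this form is what is needed to clip a covariance matrix at small cost.

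\begin{prop}\label{prop:matrix}
Fix $\Sigma\succ0$, $q\ge2$ and $L>0$, and let $B=\Sigma^{1/q}$. There is a bounded continuous map $S\mapsto K=K(S)$ from positive semidefinite matrices to matrices such that
\[
KSK^T\preceq LI,\qquad \tr\big(\Sigma(I-K)S(I-K)^T\big)\le L^{1-q}\tr\big(B^{1/2}SB^{1/2}\big)^q .
\]
\end{prop}

\subsection{Existence of the Gaussian core}
We apply Proposition \ref{prop:matrix} to each increment of the decomposition. This makes the error small on average over directions, for any prescribed weighting $\Sigma$. The minimax theorem then makes it small in all directions.

\begin{theorem}\label{thm:core}
Let $X$ be isotropic and log-concave in $\R^d$, and let $0<\delta<1/2$. There is a measurable map $\Phi:\R^d\to\R^d$ such that
\[
\E\big[(X-\Phi(X))(X-\Phi(X))^T\big]\preceq\delta^2I
\]
and $\Phi(X)$ is $\sigma$-dominated, where $\sigma^2=120\lceil\log_2(60/\delta^2)\rceil$.
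\end{theorem}

\noindent{\bf Remark:} The order of $\sigma^2$ is optimal already for $d=1$. Let $X+1$ be a standard exponential variable, let $\delta$ be small, and define $s$ by $\Pr(X\ge s+1)=2\delta^2$. Markov's inequality gives $\Pr(\Phi(X)\ge s)\ge\delta^2$, while domination gives $\Pr(\Phi(X)\ge s)\le e^{-s^2/2\sigma^2}$. Hence $\sigma^2\ge c\log(1/\delta)$.

\section{Fair adaptation in the log-concave Rawls setting}\label{sec:adapt}
For a Gaussian sub-population, the linear classifiers with error at most $r<1/2$ are described by a convex constraint. For log-concave sub-populations this fails, and we must allow a richer output.

\begin{prop}\label{prop:hard}
Given explicitly described log-concave $\cD_{ij}$, it is NP-hard to distinguish the following cases. Either some linear threshold classifier has $\max_{ij}r_{ij}\le0.37$, or all of them have $\max_{ij}r_{ij}\ge0.38$.
\end{prop}

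\subsection{Learning clipped features from unlabeled samples}\label{subsec:clip}
The construction behind Theorem \ref{thm:core} needs the density. Our algorithm uses the theorem only to guarantee that a certain convex problem is feasible. Call a distribution \emph{nearly isotropic} if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$.

\begin{theorem}\label{thm:learn}
Let $X$ be nearly isotropic and log-concave, let $k\ge2$ be even, let $\delta,\eta\in(0,1/2)$, and put $R=C\sqrt{k\log(1/\delta)}$. With $(dk)^{O(k)}\mathrm{poly}(1/\delta,1/\eta)$ samples and time, one can compute a map $\Phi$ that can be evaluated in the same time and satisfies $|\Phi(x)|\le3\sqrt d\,(1+|x|)$. With probability at least $1-\eta$, for all unit vectors $w$,
\[
\E\big(w^T(X-\Phi(X))\big)^2\le5\delta^2,\qquad \E\big(w^T\Phi(X)\big)^k\le5R^k .
\]
\end{theorem}

The $k$-th moment norm now grows like $\sqrt k$ instead of $k$. This makes Taylor expansion as effective as it is for a Gaussian.

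\begin{theorem}\label{thm:majorant}
Let $\mu$ be any log-concave distribution on $\R^d$, let $m\ge1$, and let $\eps,\eta\in(0,1/2)$. Put
\[
D=(dm/\eps)^{Cm^4\eps^{-2}\log(m/\eps)} .
\]
With $\mathrm{poly}(D,1/\eta)$ samples and time, one can compute at most $D$ functions, evaluable in the same time, whose span $\cV$ contains the constants. With probability at least $1-\eta$, every $h\in\cH_m$ has a \emph{majorant} $g\in\cV$ with
\[
g\ge h\ \text{ on all of }\R^d,\qquad \E_\mu(g-h)\le\eps,\qquad \E_\mu(g-h)^2\le D .
\]
\end{theorem}

\subsection{Fair Adaptation by Majorants (FAM)}\label{subsec:fam}
The inequality $g\ge h$ holds everywhere, including on points from other sub-populations. This lets us combine unrelated sub-populations without estimating who belongs to which. The algorithm has three steps.
\begin{enumerate}
\item For each $i,j$, compute the space $\cV_{ij}$ of Theorem \ref{thm:majorant} for $\mu_{ij}$, with accuracy $\eps/(4\kappa)$.
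\item Draw $n$ fresh points from each $\cD_{ij}$. Let $\hat\E_{ij}$ denote their average, and let $U$ be the set of all points drawn. Solve the linear program
\begin{align*}
&\underset{g_{ij}\in\cV_{ij}}{\text{minimize}}\ \max_{i,j}\ \hat\E_{ij}\,g_{ij}\quad\text{subject to}\\
&g_{ij}(x)\ge0\ \text{ and }\ g_{0j}(x)+g_{1j'}(x)\ge1,\qquad\forall x\in U,\ i\in\{0,1\},\ j,j'\in[p].
\end{align*}
\item On input $x$, predict $1$ if the score $\min_jg_{0j}(x)$ exceeds a threshold drawn uniformly from $[0,1]$.
\end{enumerate}

\begin{theorem}\label{thm:fam}
In the log-concave Rawls setting, let $m\ge1$ and $\eps\in(0,1/2)$. For a suitable $n$, FAM uses
\[
\mathrm{poly}(p)\cdot(dm\kappa/\eps)^{O(m^4\kappa^2\eps^{-2}\log(m\kappa/\eps))}
\]
samples and time. With probability at least $0.9$, its output $f$ satisfies $\max_{ij}r_{ij}(f)\le r^*_m+\eps$.
\end{theorem}

The same features give the following result for overall accuracy.

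\begin{coro}\label{coro:agnostic}
Let $(X,Y)$ have any distribution on $\R^d\times\{0,1\}$ with $X$ log-concave, and let $\eps\in(0,1/2)$. With $(dm/\eps)^{O(m^4\eps^{-2}\log(m/\eps))}$ samples and time, one can find a deterministic classifier $\hat h$ such that, with probability at least $0.9$,
\[
\Pr(\hat h(X)\ne Y)\le\inf_{h\in\cH_m}\Pr(h(X)\ne Y)+\eps .
\]
\end{coro}

\noindent{\bf Remark:} For $m=1$, Gaussian $X$ and $\eps\ge d^{-c}$, every statistical query algorithm for this task needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\eps^2)}$ \cite{dkpz}. In that range our running time is $d^{O(\eps^{-2}\log(1/\eps))}$.

\section{Conclusion}
After a clipping step that can be learned without labels, every log-concave distribution admits almost the same low-degree approximations of halfspaces as the Gaussian. This yields near-optimal Rawlsian fair adaptation for any number of log-concave sub-populations. It also closes the gap between log-concave and Gaussian agnostic learning of halfspaces, up to logarithms in the exponent. The guarantees are theoretical: the algorithm needs samples rather than only second-order statistics, and we report no experiments. We do not know whether the logarithm in the exponent can be removed, or the best exponent when $\kappa=1$.

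\begin{thebibliography}{99}
\bibitem{abl} P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem{bb} R. Berman, B. Berndtsson. Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties. \emph{Ann. Fac. Sci. Toulouse}, 2013.
\bibitem{bk} P. Bizeul, B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{bl} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{ck} Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. Preprint, 2026. (Cited from memory.)
\bibitem{daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
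\bibitem{dr} N. Datta, R. Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{dhpt} I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025.
\bibitem{dkn} I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.
\bibitem{dkpz} I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem{diana} E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth. Minimax group fairness: algorithms and experiments. \emph{AIES}, 2021.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{el} R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, 2014.
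\bibitem{gkk} A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem{harge} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields}, 2004.
\bibitem{hashimoto} T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. \emph{ICML}, 2018.
\bibitem{kkms} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{kt} V. Kanade, J. Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
\bibitem{kkm} D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. \emph{COLT}, 2013.
\bibitem{klartag} B. Klartag. Logarithmically-concave moment measures I. \emph{Geometric Aspects of Functional Analysis}, 2014.
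\bibitem{letwin} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. Preprint, 2026. (Cited from memory.)
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{rawls} J. Rawls. \emph{A Theory of Justice}. Harvard University Press, 1971.
\bibitem{shah} K. Shah, P. Gupta, A. Deshpande, C. Bhattacharyya. Rawlsian fair adaptation of deep learning classifiers. arXiv:2105.14890, 2021.
\bibitem{tv} S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
\bibitem{zhang} Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024.
\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof details for Section \ref{sec:core}}
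Call an isotropic log-concave measure \emph{regular} if its density is $e^{-V}$ restricted to an open ellipsoid, with $V$ smooth and convex on $\R^d$. Every isotropic log-concave measure is a limit of regular ones, weakly and in all moments. To see this, convolve with a small Gaussian, condition on a large ball, and renormalize affinely.

\subsection{Proof for Proposition \ref{prop:third}}
\begin{proof}
We may assume that the law $\mu$ of $X$ is regular. We use two published results.
\begin{itemize}
\item There is a smooth convex $\psi:\R^d\to\R$ such that $\nu=e^{-\psi}dy$ is a probability measure, and $\nabla\psi$ is a diffeomorphism onto the ellipsoid that pushes $\nu$ to $\mu$ \cite{bb}. Its Hessian $H=\nabla^2\psi\succ0$ is bounded \cite[Theorem 1]{klartag}.
\item For smooth bounded $f$, we have $\mathrm{Var}_\nu f\le\E_\nu\Gamma(f)$, where $\Gamma(f)=\nabla f^TH^{-1}\nabla f$ \cite{bl}.
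\end{itemize}
Below, expectations are under $\nu$, we take $X=\nabla\psi$, and subscripts on $\psi$ denote partial derivatives. Integration by parts gives $\E H=\E XX^T=I$.

\medskip\noindent\emph{A differential inequality.} The change of variables formula reads $\log\det H=V(\nabla\psi)-\psi$. Its first derivative shows that
\[
\cL f:=e^{\psi}\,\mathrm{div}\big(e^{-\psi}H^{-1}\nabla f\big)=\tr(H^{-1}\nabla^2f)-\nabla V(\nabla\psi)^T\nabla f .
\]
Its second derivative shows that, with $\cL$ applied entrywise,
\begin{equation}\label{eq:LH}
\cL H=Q+H\,\nabla^2V(\nabla\psi)\,H-H\succeq Q-H,\qquad Q_{kl}=\tr\big(H^{-1}\partial_kH\,H^{-1}\partial_lH\big).
\end{equation}

\noindent\emph{Integrating the inequality.} We claim that
\begin{equation}\label{eq:int}
\E\cL f\le0\quad\text{if $f$ is smooth and bounded and $\cL f$ is bounded below.}
\end{equation}
Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\chi_n=\chi(\psi/n)$ has compact support, and
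\[
\cL\chi_n=n^{-1}\chi'(\psi/n)\,\cL\psi+n^{-2}\chi''(\psi/n)\,\Gamma(\psi).
\]
Here $\cL\psi=d-\nabla V(\nabla\psi)^T\nabla\psi$ is bounded. Put $\zeta_n(s)=n^{-2}\int_s^\infty|\chi''(t/n)|\,dt=O(1/n)$. Since $\zeta_n(\psi)$ has compact support, integration by parts gives
\[
n^{-2}\,\E\big[|\chi''(\psi/n)|\,\Gamma(\psi)\big]=\E[\zeta_n(\psi)\,\cL\psi]\to0 .
\]
So $\E|\cL\chi_n|\to0$, and $\E[\chi_n\cL f]=\E[f\cL\chi_n]\to0$. Fatou's lemma proves \eqref{eq:int}.

Applying \eqref{eq:LH} and \eqref{eq:int} to $f=u^THu$ gives
\begin{equation}\label{eq:Q}
\E\big\|H^{-1/2}\,\partial_uH\,H^{-1/2}\big\|^2=\E\,u^TQu\le1 .
\end{equation}
In particular, the third derivatives of $\psi$ are integrable.

\medskip\noindent\emph{A second moment bound.} For $B\succeq0$, let $f=\|B^{1/2}HB^{1/2}\|^2=\tr(BHBH)$. Let $\Gamma_B$ be the sum of $\Gamma$ over the entries of $B^{1/2}HB^{1/2}$. By \eqref{eq:LH},
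\[
\tfrac12\cL f=\tr(BHB\,\cL H)+\Gamma_B\ge\tr(BHB\,Q)+\Gamma_B-f .
\]
At a given point, choose a basis $v_a$ with $H^{-1}=\sum_av_av_a^T$ and $B=\sum_a\beta_av_av_a^T$. Put $t_{abc}=\nabla^3\psi(v_a,v_b,v_c)$. By the symmetry of $t$ and the AM--GM inequality,
\[
\tr(BHB\,Q)=\sum_{abc}\beta_a^2t_{abc}^2\ge\sum_{abc}\beta_a\beta_bt_{abc}^2=\Gamma_B .
\]
So \eqref{eq:int} gives $2\E\Gamma_B\le\E f$. The variance inequality, applied to each entry of $B^{1/2}HB^{1/2}$, gives $\E f-\|B\|^2\le\E\Gamma_B$. Therefore
\begin{equation}\label{eq:BH}
\E\tr(BHBH)\le2\|B\|^2 .
\end{equation}
This extends to all symmetric $B$. Indeed, in an eigenbasis of $B$ the trace is $\sum_{ab}\lambda_a\lambda_bH_{ab}^2$, which does not decrease when each eigenvalue $\lambda_a$ is replaced by $|\lambda_a|$.

\medskip\noindent\emph{Conclusion.} Integrating by parts twice,
$\E\psi_i\psi_j\psi_k=\E[\psi_{ik}\psi_j+\psi_{jk}\psi_i]=2\E\psi_{ijk}$.
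Hence $B:=\E[(u^TX)XX^T]=2\E\partial_uH$. By Cauchy--Schwarz, \eqref{eq:Q} and \eqref{eq:BH},
\[
\|B\|^2=2\,\E\ip{H^{1/2}BH^{1/2}}{H^{-1/2}\,\partial_uH\,H^{-1/2}}\le2\sqrt2\,\|B\|.\qedhere
\]
\end{proof}

\subsection{Proof for Proposition \ref{prop:local}}
\begin{proof}
Write $C_t=(I+A_t)^{-1}$ and solve
\[
d\theta_t=C_t^{1/2}dW_t+C_ta_t\,dt,\qquad dP_t=C_t\,dt,\qquad\theta_0=0,\quad P_0=0 .
\]
Since $\mu$ has compact support, the coefficients are bounded Lipschitz functions of $(\theta,P)$, so a solution exists for all time. Each $\mu_t$ is log-concave. By It\^o's formula, its density satisfies $d\mu_t(x)=\mu_t(x)(x-a_t)^TC_t^{1/2}dW_t$. Thus $\E\mu_t=\mu$, $da_t=A_tC_t^{1/2}dW_t$, and
\[
dA_t=\int(x-a_t)(x-a_t)^T\,\big((x-a_t)^TC_t^{1/2}dW_t\big)\,\mu_t(dx)-A_tC_tA_t\,dt .
\]

Let $M=B^{1/2}A_tB^{1/2}$ and $\xi=M^{-1/2}B^{1/2}(x-a_t)$. Under $\mu_t$, the vector $\xi$ is isotropic and log-concave. We have $C_t^{1/2}(x-a_t)=J\xi$ for a matrix $J$ with $JJ^T=C_t^{1/2}A_tC_t^{1/2}\preceq I$. So $M$ has negative semidefinite drift, and its martingale part is
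\[
\sum_iM^{1/2}T_iM^{1/2}\,dW_{t,i},\qquad T_i=\E_{\mu_t}\big[(J\xi)_i\,\xi\xi^T\big].
\]
For a unit vector $u$, Proposition \ref{prop:third} gives
$\sum_i|T_iu|^2=\|\E_{\mu_t}[(u^T\xi)\xi\xi^T]J^T\|^2\le8$.

Work in an eigenbasis of $M$, with eigenvalues $\lambda_a$. By It\^o's formula, the drift of $\tr M^q$ is at most
\[
\frac q2\sum_{i,a,b}\sum_{l=1}^{q-1}\lambda_a^l\lambda_b^{q-l}(T_i)_{ab}^2
\le\frac{q(q-1)}2\sum_a\lambda_a^q\sum_{i,b}(T_i)_{ab}^2\le4q^2\tr M^q .
\]
The first inequality uses $\lambda_a^l\lambda_b^{q-l}\le\frac lq\lambda_a^q+\frac{q-l}q\lambda_b^q$ and the symmetry of $T_i$. All the processes are bounded, so Gr\"onwall's inequality gives $\E\tr M^q\le e^{4q^2t}\tr B^q$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:matrix}}
\begin{proof}
Let $\rho=\Sigma^{1/2}S\Sigma^{1/2}$ and $N=L\Sigma$. Let $\Delta$ be the positive part of $\rho-N$, so that $\rho\preceq N+\Delta$. Define
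\[
J=N^{1/2}(N+\Delta)^{-1/2},\qquad K=\Sigma^{-1/2}J\Sigma^{1/2}.
\]
The map $K$ is continuous, and it is bounded because $J^TJ\preceq I$. From $J\rho J^T\preceq N$ we get $KSK^T\preceq LI$. The trace that we must bound equals
\[
\tr\big((I-J)\rho(I-J)^T\big)\le\big\|(N+\Delta)^{1/2}-N^{1/2}\big\|^2\le\tr\Delta .
\]
The last step expands the square and uses $(N+\Delta)^{1/2}\succeq N^{1/2}$.

Let $\Pi$ be the orthogonal projection onto the range of $\Delta$. Put $x=\tr(\Pi\rho)$ and $y=\tr(\Pi\Sigma)$, so that $0\le\tr\Delta=x-Ly$. Let $1/q+1/q'=1$ and $Z=\tr(B^{1/2}SB^{1/2})^q$. H\"older's inequality for Schatten norms gives
\[
x=\tr\big(\Sigma^{\frac1{2q'}}\Pi\Sigma^{\frac1{2q'}}\cdot B^{1/2}SB^{1/2}\big)
\le\Big(\tr\big(\Pi\Sigma^{1/q'}\Pi\big)^{q'}\Big)^{1/q'}Z^{1/q}\le y^{1/q'}Z^{1/q}.
\]
For the last step, sum Jensen's inequality $(e^T\Sigma^{1/q'}e)^{q'}\le e^T\Sigma e$ over an orthonormal eigenbasis of $\Pi\Sigma^{1/q'}\Pi$ in the range of $\Pi$. Since $y\le x/L$, we conclude that $\tr\Delta\le x\le L^{1-q}Z$.
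\end{proof}

\subsection{Proof for Theorem \ref{thm:core}}
\begin{proof}
Let $q=\lceil\log_2(60/\delta^2)\rceil$, $L=60q$ and $\tau=1/(4q)$, so that $\sigma^2=2L$. Fix $\Sigma\succ0$ with $\tr\Sigma=1$. We first couple $X$ with a $\sigma$-dominated vector $X'$ such that
\begin{equation}\label{eq:weighted}
\E|\Sigma^{1/2}(X-X')|^2\le\delta^2 .
\end{equation}
Assume for now that the law $\mu$ of $X$ has compact support. Run the process of Proposition \ref{prop:local} until time $\tau$, and then draw $X$ from $\mu_\tau$. With $S=P_\tau^{-1}$ and $K$ from Proposition \ref{prop:matrix}, define
\[
M_t=\int_0^tK(A_s)\,da_s,\qquad X'=M_\tau+K(S)(X-a_\tau).
\]

The measure $\mu_\tau$ has a log-concave density with respect to $N(0,S)$. Harg\'e's theorem \cite{harge} says that any such measure satisfies
\begin{equation}\label{eq:harge}
\E_{\mu_\tau}\phi(X-a_\tau)\le\E_G\,\phi(S^{1/2}G)\qquad\text{for all convex }\phi .
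\end{equation}
In particular, $A_\tau\preceq S$.

\medskip\noindent\emph{The error.} Let $B=\Sigma^{1/q}$, so that $\tr B^q=1$. Operator convexity of the inverse gives $S\preceq\tau^{-2}\int_0^\tau(I+A_t)\,dt$. By Proposition \ref{prop:local} and the triangle inequality,
\[
\Big(\E\tr\big(B^{1/2}SB^{1/2}\big)^q\Big)^{1/q}\le\frac{1+e}\tau\le15q .
\]
We have
\[
X-X'=\int_0^\tau(I-K(A_t))\,da_t+(I-K(S))(X-a_\tau),
\]
and the second term has mean zero given the process. The quadratic variation of $a_t$ grows at rate $A_t^2(I+A_t)^{-1}\preceq A_t$. So It\^o's isometry and Proposition \ref{prop:matrix} give
\[
\E|\Sigma^{1/2}(X-X')|^2\le\tau L^{1-q}e^q+L^{1-q}(15q)^q\le120q\,4^{-q}\le60\cdot2^{-q}\le\delta^2 .
\]

\noindent\emph{Domination.} By monotone convergence it suffices to consider Lipschitz convex $\phi$. For $t\le\tau$, let $u(t,x)=\E\phi\big(x+\sqrt{L(1+\tau-t)}\,G\big)$. By \eqref{eq:harge} and $K(S)SK(S)^T\preceq LI$, we have $\E\phi(X')\le\E u(\tau,M_\tau)$. The function $u$ is smooth, convex in $x$, and satisfies $\partial_tu+\frac L2\Delta_x u=0$. The quadratic variation of $M_t$ grows at rate at most $K(A_t)A_tK(A_t)^T\preceq LI$. Hence $u(t,M_t)$ is a supermartingale, and
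\[
\E\phi(X')\le u(0,0)\le\E\phi(\sigma G).
\]

\noindent\emph{General $\mu$ and all directions.} The laws of $\sigma$-dominated vectors have uniformly bounded fourth moments, and they form a convex, weakly closed set. Approximating $\mu$ by regular measures and taking a weak limit of the couplings therefore proves \eqref{eq:weighted} without compact support.

For the same reasons, the matrices $\E(X-X')(X-X')^T$, over all couplings of $X$ with a $\sigma$-dominated $X'$, form a compact convex set $\mathcal M$. By \eqref{eq:weighted} and continuity, $\min_{M\in\mathcal M}\tr(\Sigma M)\le\delta^2$ for every $\Sigma\succeq0$ of trace one. The minimax theorem gives a single $M\in\mathcal M$ with $M\preceq\delta^2I$. For that coupling, set $\Phi(X)=\E[X'\mid X]$. Both properties are preserved, by Jensen's inequality.
\end{proof}

\section{Proof details for Section \ref{sec:adapt}}

\subsection{Proof for Proposition \ref{prop:hard}}
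\begin{proof}
We describe each protected group by a random vector $\xi$. Its positive class has features $\xi$ and its negative class has features $-\xi$. Let $e(w)$ be the maximum of $\Pr(w^T\xi\le0)$ over the groups. The classifier $\ind{w^Tx\ge b}$ has error at least $e(w)$ on some positive class if $b>0$, and on some negative class if $b\le0$. For $b=0$ its worst error equals $e(w)$. So it suffices to study $e(w)$.

Given a 3-CNF formula on $n$ variables, use the basis $e_0,\dots,e_n$ and the following groups.
\begin{enumerate}
\item For each variable $l$, the two constant vectors $1.01e_0\pm e_l$.
\item For each clause, the constant vector $1.01e_0\pm e_{l_1}\pm e_{l_2}\pm e_{l_3}$, with the signs of its literals.
\item For each variable $l$, the vector $(V-\frac12)e_0+Ue_l$, where $V$ is standard exponential and $U$ is independent and uniform on $[-\frac12,\frac12]$.
\end{enumerate}
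Add to each vector independent noise uniform on $[-\zeta,\zeta]^{n+1}$, with $\zeta=1/(2000(n+1))$. All the laws are then log-concave. If $w_0=1$ and $\|w\|_\infty\le2$, the noise moves $w^T\xi$ by at most $0.001$. If also $|w_l|\le1$, the error on the $l$-th group of the third kind is therefore within $0.001$ of
\[
1-e^{-1/2}\,\frac{\sinh(w_l/2)}{w_l/2}.
\]
This equals $1/e<0.368$ at $|w_l|=1$, and it exceeds $0.387$ for $|w_l|\le1/2$.

A satisfying assignment in $\{\pm1\}^n$, with $w_0=1$, makes no errors on the first two kinds of groups. So it has $e(w)\le0.37$. Conversely, suppose that $e(w)<0.38$. The noise is symmetric, so $w$ has positive inner product with all the constant vectors. Hence $w_0>0$, and after scaling to $w_0=1$ we have $|w_l|<1.01$. The third kind of group forces $|w_l|>1/2$. A clause falsified by the signs of $w$ would then have inner product below $1.01-1.5<0$. So the formula is satisfiable.
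\end{proof}

\subsection{Proof for Theorem \ref{thm:learn}}
\begin{proof}
Let $\Omega$ be the set of pairs $\omega=(\Sigma,\Theta)$ of the following form. The matrix $\Sigma$ is positive semidefinite with trace one. The tensor $\Theta$ is symmetric of order $k$, and it is positive semidefinite with trace one when viewed as a $d^{k/2}\times d^{k/2}$ matrix. The set $\Omega$ is convex, lies in the ball of radius $\sqrt2$, and contains $(ww^T,w^{\otimes k})$ for every unit vector $w$. Projection onto it is a semidefinite program.

The form $F(z)=\ip\Theta{z^{\otimes k}}$ has three properties.
\begin{itemize}
\item It satisfies $0\le F(z)\le|z|^k$.
\item It is convex. Its second derivative in direction $v$ is $k(k-1)$ times the quadratic form of $\Theta$ at $z^{\otimes(k/2-1)}\otimes v$.
\item It satisfies $\E F(G)=(k-1)!!\le k^{k/2}$. By symmetry, each pairing in Wick's formula contributes $\tr\Theta=1$.
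\end{itemize}

\noindent\emph{A good response to each $\omega$.} Write $X=a+A^{1/2}X_0$ with $X_0$ isotropic. Let $\Phi_0$ and $\sigma$ be given by Theorem \ref{thm:core} for $X_0$ and $\delta/2$, and put $X'=a+A^{1/2}\Phi_0(X_0)$. Then $\E(X-X')(X-X')^T\preceq\delta^2I$. By convexity, homogeneity and domination,
\[
\E F(X')\le2^{k-1}\big(F(a)+\E F(\sqrt2\,\sigma G)\big)\le(8\sigma^2k)^{k/2}\le R^k .
\]
Define
\[
\ell(x,z)=\Big(\frac{(x-z)(x-z)^T}{\delta^2},\ \frac{z^{\otimes k}}{R^k}\Big),\qquad
J_\omega(x,z)=\ip\omega{\ell(x,z)}+\frac{|x-z|^2}{d\delta^2}.
\]
The function $J_\omega$ is strongly convex in $z$, and $\E J_\omega(X,X')\le3$. Let $\Phi_\omega(x)$ minimize $J_\omega(x,\cdot)$ up to an additive $1$, as computed by a fixed deterministic algorithm. Then
\begin{equation}\label{eq:response}
\E\ip\omega{\ell(X,\Phi_\omega(X))}\le4\qquad\text{for every }\omega\in\Omega .
\end{equation}
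Since $J_\omega(x,0)\le2|x|^2/\delta^2$, we have $|x-\Phi_\omega(x)|^2\le2d|x|^2+d$. Thus $|\Phi_\omega(x)|\le3\sqrt d\,(1+|x|)$. The moment bounds for log-concave variables now give $\E\|\ell(X,\Phi_\omega(X))\|^2\le N^2$ for all $\omega$, with $N=(dk)^{O(k)}\delta^{-2}$.

\medskip\noindent\emph{The algorithm.} Let $T=\lceil(8N/\eta)^2\rceil$ and $\gamma=1/(N\sqrt T)$. Start at any $\omega_1\in\Omega$. At step $t$, draw a fresh sample $x_t$, set $\ell_t=\ell(x_t,\Phi_{\omega_t}(x_t))$, and let $\omega_{t+1}$ be the projection of $\omega_t+\gamma\ell_t$ onto $\Omega$. Output $\Phi=\frac1T\sum_{t\le T}\Phi_{\omega_t}$.

Let $\bar\ell_t$ be the expectation of $\ell_t$ given the past. For every $\omega\in\Omega$,
\[
\sum_t\ip\omega{\bar\ell_t}=\sum_t\ip{\omega_t}{\bar\ell_t}+\sum_t\ip{\omega-\omega_t}{\ell_t}
+\sum_t\ip\omega{\bar\ell_t-\ell_t}+\sum_t\ip{\omega_t}{\ell_t-\bar\ell_t}.
\]
The first sum is at most $4T$ by \eqref{eq:response}. By the regret bound for projected gradient steps \cite{zink}, the other three sums total at most
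\[
\frac4\gamma+\frac\gamma2\sum_t\|\ell_t\|^2+\sqrt2\,\Big\|\sum_t(\ell_t-\bar\ell_t)\Big\|+\Big|\sum_t\ip{\omega_t}{\ell_t-\bar\ell_t}\Big| .
\]
This quantity does not depend on $\omega$. Martingale differences are orthogonal, so its expectation is at most $(4.5+2\sqrt2)N\sqrt T<8N\sqrt T$. The slack absorbs the error from computing projections to inverse-polynomial accuracy. By Markov's inequality, with probability at least $1-\eta$ we have $\frac1T\sum_t\ip\omega{\bar\ell_t}\le5$ for all $\omega\in\Omega$. Take $\omega=(ww^T,w^{\otimes k})$ and apply Jensen's inequality to the average defining $\Phi$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:majorant}}
\begin{proof}
The class $\cH_m$ is invariant under invertible affine maps. We whiten using the empirical mean and covariance of $Cd^2/\eta$ samples. By Chebyshev's inequality and the fourth moment bound, $\mu$ becomes nearly isotropic with probability at least $1-\eta/2$. We then apply Theorem \ref{thm:learn} with failure probability $\eta/2$, and with $k,\delta$ chosen below. Write $z=\Phi(x)$ and $e=x-\Phi(x)$. Let $\cV$ be spanned by the monomials of degree at most $k$ in $z$ and those of degree at most $2$ in $e$.

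\medskip\noindent\emph{A smooth majorant.} Let $\chi$ be the probability density proportional to $(\sin(y/4)/y)^4$, and let $\varphi$ be its distribution function. Let $\beta$ be a large constant multiple of the convolution of $\chi$ with $(1+y^2)^{-1}$. Then $\varphi$ and $\beta$ are entire functions of exponential type at most $1$, and on the real line
\[
0\le\varphi\le1,\qquad|\varphi(y)-\ind{y\ge0}|\le\beta(y)\le C,\qquad\int\beta\le C .
\]

Let $h\in\cH_m$ be given by $F$, unit vectors $w_l$ and thresholds $b_l$. Let $\bar F:[0,1]^m\to[0,1]$ be the multilinear extension of $F$, which is $1$-Lipschitz in each coordinate. For a parameter $\Lambda\ge1$, put $y_l(x)=\Lambda(w_l^Tx-b_l)$ and
\[
\Psi(x)=\bar F\big(\varphi(y_1(x)),\dots,\varphi(y_m(x))\big)+\sum_l\beta(y_l(x)).
\]
Then $h\le\Psi\le h+2\sum_l\beta(y_l)$. Each $w_l^TX$ has density at most $\sqrt2$, so $\E_\mu(\Psi-h)\le Cm/\Lambda$.

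\medskip\noindent\emph{A majorant in $\cV$.} Let $N(v)=\Lambda\sum_l|w_l^Tv|$. For all $x,v$, the function $s\mapsto\Psi(x+sv)$ has exponential type at most $N(v)$. On the real line it is bounded by $C_1m$, for an absolute constant $C_1$. By Bernstein's inequality for entire functions, its $n$-th derivative is bounded by $C_1mN(v)^n$.

Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $k-1$. For every $x\in\R^d$,
\[
|\Psi(x)-P(z)|\le|\Psi(x)-\Psi(z)|+|\Psi(z)-P(z)|\le C_1mN(e)+C_1m\frac{N(z)^k}{k!}\le\mathcal E(x),
\]
where
\[
\mathcal E(x)=C_1m\Lambda\sum_l\Big(\delta+\frac{(w_l^Te)^2}\delta\Big)+C_1\frac{(m\Lambda)^k}{k!}\sum_l(w_l^Tz)^k .
\]
So $g=P(z)+\mathcal E$ lies in $\cV$ and satisfies $h\le\Psi\le g\le\Psi+2\mathcal E$ everywhere. By Theorem \ref{thm:learn} and $k!\ge(k/3)^k$,
\[
\E_\mu(g-h)\le\frac{Cm}\Lambda+12C_1m^2\Lambda\delta+10C_1m\Big(\frac{3m\Lambda R}k\Big)^k .
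\]

Choose $\Lambda=Cm/\eps$, then $\delta=c\eps/(m^2\Lambda)$, and then the least even $k\ge Cm^2\Lambda^2\log(1/\delta)$. For suitable constants we have $3m\Lambda R/k\le1/2$, and each of the three terms is at most $\eps/3$. This gives $k=O(m^4\eps^{-2}\log(m/\eps))$.

Finally, $0\le g-h\le C_1m+2\mathcal E$ and $|z|\le3\sqrt d\,(1+|x|)$. So $\E_\mu(g-h)^2\le(dm/\eps)^{O(k)}\le D$. The same bound holds for the number of monomials.
\end{proof}

\subsection{Proof for Theorem \ref{thm:fam}}
\begin{proof}
In step 1, use $\eta=1/(100p)$, and let $D$ be the bound of Theorem \ref{thm:majorant} for accuracy $\eps/(4\kappa)$. All $2p$ calls succeed with probability at least $0.98$. We condition on their successful outcomes.

Fix $f^\circ\in\mathrm{conv}(\cH_m)$ with $\max_{ij}r_{ij}(f^\circ)\le r^*_m+\eps/4$. The class $\cH_m$ is closed under complements. Averaging majorants gives $g^\circ_{ij}\in\cV_{ij}$ with $g^\circ_{0j}\ge f^\circ$ and $g^\circ_{1j}\ge1-f^\circ$ everywhere. These functions are feasible for the linear program. The gaps are nonnegative and $\cD_{ij}\le\kappa\mu_{ij}$, so
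\[
\E_{\cD_{ij}}g^\circ_{ij}\le r_{ij}(f^\circ)+\eps/4,\qquad\E_{\cD_{ij}}(g^\circ_{ij})^2\le2+2\kappa D .
\]
If $n\ge Cp\kappa D/\eps^2$, Chebyshev's inequality shows that the optimum of the linear program is at most $r^*_m+3\eps/4$, with probability at least $0.98$.

Let $(g_{ij})$ be an optimal solution. The output $f$ is $\min_jg_{0j}$ truncated to $[0,1]$. On $U$, the constraints give $f\le g_{0j}$ and $1-f\le g_{1j}$ for every $j$. So every empirical error rate of $f$ is at most $r^*_m+3\eps/4$.

It remains to pass to the population. We have $f(x)=\int_0^1\ind{\min_jg_{0j}(x)>t}dt$. Each set in this integral is an intersection of $p$ positivity sets of functions from fixed spaces of dimension at most $D$. These intersections have VC dimension $O(pD\log(2p))$ \cite{behw}. For $n=\mathrm{poly}(p,D)$, uniform convergence shows that all $2p$ error rates of $f$ are within $\eps/4$ of their empirical values, with probability at least $0.98$. The total running time is $\mathrm{poly}(p,D)$.
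\end{proof}

\subsection{Proof for Corollary \ref{coro:agnostic}}
\begin{proof}
Compute $\cV$ by Theorem \ref{thm:majorant} with accuracy $\eps/4$ and $\eta=0.01$. Then run the $L_1$ regression of \cite{kkms} over $\cV$. That is, on $\mathrm{poly}(D)$ fresh examples, find $\hat g\in\cV$ minimizing the empirical mean of $|g(X)-Y|$.

Let $\mathrm{opt}$ be the infimum in the statement, and fix $h\in\cH_m$ with error at most $\mathrm{opt}+\eps/4$. Its majorant $g$ has $\E|g(X)-Y|\le\mathrm{opt}+\eps/2$ and $\E|g(X)-Y|^2\le2+2D$. By Chebyshev's inequality, the empirical loss of $\hat g$ is at most $\mathrm{opt}+3\eps/4$ with probability at least $0.98$.

For $t$ uniform on $[0,1]$, we have $\Pr_t(\ind{\hat g(x)>t}\ne y)\le|\hat g(x)-y|$. So the empirically best threshold $t$ gives a classifier $\hat h=\ind{\hat g>t}$ with empirical error at most $\mathrm{opt}+3\eps/4$. Such classifiers have VC dimension at most $D$. Uniform convergence adds at most $\eps/4$, with probability at least $0.98$.
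\end{proof}

\end{document}
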